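\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\xs}{x^\star}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{The complexity of stochastic approximation under local assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many noisy evaluations are needed to find the zero of
$u(x)=\E(U(x,Z))$ when the maps $U(\cdot,z)$ are monotone and all the bounds on
them hold only in a ball of radius $\eta$ around the zero. Outside this ball,
$U$ may grow arbitrarily fast and need not be integrable. Let $\sigma$ measure
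the size of $U$ and $\mu$ the slope of $u$ in the ball, and let $D$ bound the
initial distance. Up to universal constants and in every dimension $d$, the
minimax cost of reaching precision $\varepsilon$ is
\[
\frac{\sigma^2}{\mu^2\varepsilon^2}
+\frac{\sigma^2}{\mu^2\eta^2}\;d\,\log\Big(1+\frac{D^2}{d\,\eta^2}\Big).
\]
The optimal procedure turns randomly truncated Robbins--Monro runs into cutting
planes. Under local strong monotonicity, a version which knows none of the
parameters loses only logarithmic factors. If monotonicity is assumed for $u$
alone, the cost becomes exponential in $d$.\\
{\bf Key words:} stochastic approximation, random truncations, local
assumptions, oracle complexity, cutting planes.
\end{abstract}

\section{Introduction}

Stochastic approximation looks for the zero $\xs$ of a function
$u(x)=\E(U(x,Z))$ which can only be sampled. The procedure of Robbins and
Monro~\cite{RM},
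\begin{equation}\label{eq:rm}
X_{n+1}=X_n-\gamma_{n+1}U(X_n,Z_{n+1}),
\end{equation}
may diverge as soon as $u$ grows faster than linearly. Chen and Zhu~\cite{CZ}
repaired it with a random truncation: whenever the iterate leaves the current
compact set, it is sent back to $X_0$ and the set is enlarged.
Lelong~\cite{Lelong} proved a central limit theorem for this algorithm in which
the hypotheses governing the rate bear only on a neighbourhood of $\xs$.

Two features of that result are not local. The convergence itself rests on a
sign condition over the whole space and on a noise condition over every compact
set. Moreover, the statement is asymptotic, and the time needed to enter the
local regime can be arbitrarily long among problems which coincide near $\xs$.
This paper asks whether local bounds can guarantee a given precision in a given
time, and at what cost.

For exact subgradients of a convex function, a positive answer goes back to the
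normalized method of Shor~\cite{Shor}; see Grimmer~\cite{Grimmer}. Normalizing
a noisy gradient creates a bias, and the stochastic results of~\cite{Grimmer}
require at most quadratic growth. Mai and Johansson~\cite{MJ} allow arbitrary
growth for clipped gradients, but with a uniformly bounded variance and a rate
which involves the growth function. The stochastic proximal point method is
stable under a condition on the noise at the solution only (Asi and
Duchi~\cite{AD}), but it solves an optimization problem for each sample. Recent
complexity bounds for unbounded gradients, such as those
of~\cite{Kovalev,Everest}, prescribe a global growth law. Cutting plane methods
with approximate or mini-batch gradients~\cite{FGV,MOSZ,AllDim} are analysed
under global bounds on the oracle. Among these works, Marsden et
al.~\cite{MOSZ} observed that mainly the error in the direction of $\xs$
matters, a fact that we also use. In dimension one, a related approach is
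probabilistic bisection~\cite{FHW}.

We answer the question for monotone maps $U(\cdot,z)$. This class contains the
subgradients of convex losses and the fields of convex--concave games. Our upper
and lower bounds match up to universal constants, simultaneously in the
precision, the noise level, the slope, the size of the neighbourhood, the
initial distance and the dimension. We do not know of an earlier result of this
kind. The main idea is to use the information that the algorithm of Chen and Zhu
discards. When a Robbins--Monro run is truncated, the direction in which it left
defines a half-space which is likely to contain $\xs$ with a margin, however
large $U$ was along the run.

Section~\ref{sec:results} describes the framework and the truncated runs, and
states Theorems~\ref{thm:main}, \ref{thm:loc} and~\ref{thm:free}.
Section~\ref{sec:discussion} shows what happens without the monotonicity
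assumption and treats an example from importance sampling. The proofs are in
Section~\ref{sec:proofs}.

\section{A complexity theorem under local assumptions}\label{sec:results}

Let $Z$ be a random variable and let $(x,z)\mapsto U(x,z)\in\R^d$,
$x\in\R^d$, be measurable. A \emph{procedure} chooses points $x_1,x_2,\dots$
and observes the \emph{evaluations} $U(x_t,Z_t)$, where the $Z_t$ are
independent copies of $Z$. Each point, and the final output, is a measurable
function of the previous evaluations and of an independent random variable. We
count evaluations only. We write $B(x,r)$ for the closed Euclidean ball and
$u(x)=\E(U(x,Z))$ wherever this expectation exists.

Our procedures are built from the following truncated run, which we call an
\emph{excursion}. Given a point $x$, a step $\gamma$, a radius $\rho$ and a
length $m$, set $Y_0=x$ and
\begin{equation}\label{eq:exc}
Y_t=Y_{t-1}-\gamma U(Y_{t-1},Z_t),\qquad v_t=x-Y_t,\qquad
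Q_t=\Big(\sum_{i=1}^t|Y_i-Y_{i-1}|^2\Big)^{1/2}.
\end{equation}
If $\max(|v_t|,Q_t)>\rho/4$ for some $t\le m$, we stop at the first such time
$\tau$ and say that the excursion is \emph{truncated}. Otherwise $\tau=m$. In
both cases the \emph{direction} of the excursion is
\begin{equation}\label{eq:w}
w=\frac{v_\tau}{\max(\rho,|v_\tau|)},\qquad\text{so that } |w|\le1 .
\end{equation}

\subsection{Hypotheses}

Let $\sigma,\mu,\eta>0$ and $D\ge\eta$. We consider the following conditions on
$U$, $Z$ and a point $\xs\in\R^d$.
\begin{itemize}
\item[\bf(A1)] For all $x,y\in\R^d$ and all $z$,
$(U(x,z)-U(y,z))\cdot(x-y)\ge0$.
\item[\bf(A2)] There is a function $L$ with $\E(L(Z)^2)\le\sigma^2$ such that
$|U(y,z)|\le L(z)$ for all $y\in B(\xs,\eta)$ and all $z$.
\item[\bf(A3)] For all $y\in B(\xs,\eta)$, $u(y)\cdot(y-\xs)\ge\mu|y-\xs|^2$.
\item[\bf(A4)] $|\xs|\le D$.
\end{itemize}

\begin{rem}{\it On the hypotheses.}
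\begin{enumerate}
\item (A1) is the only condition on $U$ outside $B(\xs,\eta)$, and it contains
no constant. The function $u$ may be undefined there.
\item Under (A1), condition (A2) holds for some $\eta$ and $\sigma$ as soon as
$U(y_i,Z)$ is square integrable at the vertices $y_i$ of a simplex with $\xs$
in its interior. Indeed $U(x,z)\cdot(y_i-x)\le U(y_i,z)\cdot(y_i-x)$, and for
$x$ near $\xs$ the maximum over $i$ of the left side exceeds a fixed multiple
of $|U(x,z)|$.
\item (A3) holds for some $\eta$ and $\mu$ if $u(\xs)=0$ and $u$ is
differentiable at $\xs$ with a positive definite Jacobian, which is the local
condition of~\cite{Lelong}. We do not assume continuity. If $u$ is continuous
at $\xs$, then (A3) forces $u(\xs)=0$.
\item The hypotheses remain true when $\eta$ or $\mu$ is decreased, or when
$\sigma$ or $D$ is increased.
\end{enumerate}
\end{rem}

\subsection{Main results}

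We set
\[
\kappa=\frac{\sigma}{\mu\eta},\qquad H(d,q)=d\log\Big(1+\frac{q^2}{d}\Big).
\]
The number $\kappa$ is the noise-to-signal ratio on the boundary of the ball,
and (A2) and (A3) imply $\kappa\ge1$. The quantity $H(d,q)$ is of order $q^2$
for $q\le\sqrt d$ and of order $d\log(2q/\sqrt d)$ for $q\ge\sqrt d$. Also,
$H(d,tq)\le t^2H(d,q)$ for $t\ge1$.

\paragraph{The minimax cost.}
For given $(d,\sigma,\mu,\eta,D)$, let $N(\varepsilon)$ be the least $n$ for
which some procedure with at most $n$ evaluations returns $\hat X$ satisfying
$\P(|\hat X-\xs|\le\varepsilon)\ge3/4$ whenever (A1) to (A4) hold.

\begin{thm}\label{thm:main}
There are universal constants $c_1,C_1>0$ such that, for all $d\ge1$,
$\kappa\ge2$, $D\ge\eta$ and $0<\varepsilon\le\eta/4$,
\[
c_1\Big(\frac{\sigma^2}{\mu^2\varepsilon^2}+\kappa^2H(d,D/\eta)\Big)
\le N(\varepsilon)\le
C_1\Big(\frac{\sigma^2}{\mu^2\varepsilon^2}+\kappa^2H(d,D/\eta)\Big).
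\]
The lower bound already holds for subgradients of convex functions with
$u(y)=\mu(y-\xs)$ on $B(\xs,\eta)$.
\end{thm}

The first term corresponds to the rate of the central limit theorem. The second
does not depend on the precision. It is paid once, and the next theorem shows
that afterwards the local hypotheses can be used as global ones.

\paragraph{From local to global hypotheses.}

\begin{thm}\label{thm:loc}
Assume (A1) to (A4) and let $0<\delta\le1/2$. A procedure with at most
$C_2\,\kappa^2H(d,D/\eta)\log(1/\delta)$ evaluations, where $C_2$ is universal,
returns a point $\hat x$ such that
\[
\P(|\hat x-\xs|\le\eta/4)\ge1-\delta .
\]
Let $\Pi$ be the projection on $B(\hat x,\eta/2)$. On this event, the field
\[
\tilde U(x,z)=U(\Pi x,z)+\frac{4\sigma}{\eta}(x-\Pi x)
\]
coincides with $U$ on $B(\xs,\eta/4)$, and for all $x\in\R^d$ its mean
$\tilde u$ satisfies
\[
\tilde u(x)\cdot(x-\xs)\ge\frac\mu2|x-\xs|^2,\qquad
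|\tilde u(x)|\le\sigma+\frac{4\sigma}{\eta}|x-\xs|,\qquad
\E|\tilde U(x,Z)-\tilde u(x)|^2\le\sigma^2 .
\]
\end{thm}

\begin{rem}
One evaluation of $\tilde U$ costs one evaluation of $U$, so the classical limit
theorems become available. For instance, suppose that $u$ is continuous on
$B(\xs,\eta)$ and has a symmetric positive definite Jacobian $A$ at $\xs$.
Suppose also that $L(Z)$ has a moment of order greater than $2$, and that the
covariance of $U(y,Z)$ tends to a positive definite matrix $\Sigma$ as
$y\to\xs$ and equals $\Sigma$ at $\xs$. Run the algorithm of Chen and Zhu on
$\tilde U$ from $\hat x$, with the sets $B(\hat x,(j+1)\eta)$ and the steps
$\gamma_n=\gamma/(n+1)^\alpha$, $1/2<\alpha<1$. By
\cite[Theorem 2.1]{Lelong}, conditionally on the above event,
$(X_n-\xs)/\sqrt{\gamma_n}$ converges in law to
$\mathcal N(0,\int_0^\infty e^{-At}\Sigma e^{-At}dt)$. No moment of $U$ outside
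$B(\xs,\eta)$ is needed.
\end{rem}

\paragraph{Unknown parameters.}

\begin{thm}\label{thm:free}
For each $n\ge2$ there is a procedure with at most $n$ evaluations, depending
only on $n$ and $d$, with the following property. Assume (A1) to (A4) with
$\sigma,\mu,\eta\in[1/n,n]$, and
\begin{itemize}
\item[\bf(A5)] $(u(y)-u(y'))\cdot(y-y')\ge\mu|y-y'|^2$ for all
$y,y'\in B(\xs,\eta)$.
\end{itemize}
Then its output satisfies $\P(|\hat X-\xs|\le\varepsilon)\ge3/4$ for every
$0<\varepsilon\le\eta/4$ such that
\[
n\ge C_3(\log n)^9
\Big(\frac{\sigma^2}{\mu^2\varepsilon^2}+\kappa^2H(d,D/\eta)\Big),
\]
where $C_3$ is universal.
\end{thm}

The problems used for the lower bound satisfy (A5), so this is optimal up to
the logarithmic factor.

\subsection{Discussion of the assumptions of Theorem~\ref{thm:main}}
\label{sec:discussion}

The algorithm of Chen and Zhu has no finite-time guarantee under (A1) to (A4).
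Take $d=1$, no noise, $|X_0-\xs|>\eta$ and
\[
U(x)=\mu(x-\xs)+A\operatorname{sign}(x-\xs)\,(|x-\xs|-\eta)_+ .
\]
Whatever the steps, the compact sets and $n$, each of the first $n$ iterations
is a return to $X_0$ once $A$ is large enough.

Under a global second moment bound, a restarted stochastic gradient method
halves a large distance in $O(\kappa^2)$ steps in any dimension (see~\cite{XLY}
for such schemes). Theorem~\ref{thm:main} shows that local bounds are more
expensive. The factor $\log(D/\eta)$ which counts the halvings is replaced by
$H(d,D/\eta)$. This function interpolates between the two classical costs
$(D/\eta)^2$ and $d\log(D/\eta)$ of noiseless convex problems~\cite{NY}. The
theorem says that noise multiplies this cost by $\kappa^2$, with no further
logarithm, although only two moments are available.

Unlike~\cite{Lelong}, we put a structural condition on $U(\cdot,z)$ and not only
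on $u$. The most favourable condition on $u$ would not be a substitute.

\begin{prop}\label{prop:mean}
Replace (A1) by the following condition: $u(x)=\mu(x-\xs)$ on $\R^d$ and
$\sup_x\E|U(x,Z)-u(x)|^p<\infty$ for every $p\ge1$. Then, for
$\varepsilon\le\eta$,
\[
N(\varepsilon)\ge\frac34\Big(\frac{D}{5\eta}\Big)^d-1 .
\]
\end{prop}

Condition (A1) holds in a standard application of random truncations, the
adaptive importance sampling of Arouna~\cite{Arouna}. There $Z$ is a standard
Gaussian vector and one minimizes $\E(F(x,Z))$, where
\[
F(x,z)=f(z)^2e^{-x\cdot z+|x|^2/2},\qquad U(x,z)=(x-z)F(x,z).
\]
Assume that $f(Z)$ is not almost surely zero and has a moment of order greater
than $4$. The Hessian of $F(\cdot,z)$ is at least $F(x,z)I$. This gives (A1),
and also (A3) and (A5) with $\mu=\min_x\E(F(x,Z))$. Condition (A2) holds with
$\eta=1$ and $L(z)=(1+|z-\xs|)\,e^{|z-\xs|+1/2}F(\xs,z)$. The growth of the
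factor $e^{|x|^2/2}$ away from $\xs$ plays no role in our bounds.

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:loc} and \ref{thm:free}}
\label{sec:proofs}

The theorems are deduced from five lemmas, which are proved in
Section~\ref{sec:lemmas}. All constants implied by $O(\cdot)$ are universal.

\subsection{Technical lemmas}

We fix the numerical constants
\[
\lambda=9^8,\qquad\theta=\frac1{8\lambda},\qquad\beta=2^{-10}\theta,\qquad
b=10^{-4}\theta,
\]
and we set
\[
\rho=\beta\eta,\qquad h=\rho/128,\qquad m=\lceil36\kappa^2/\beta^4\rceil .
\]
For $R\ge\eta$, the \emph{excursion from $x$ at scale $R$} is \eqref{eq:exc}
with $\gamma=h/(m\mu R)$. It uses at most $m=O(\kappa^2)$ evaluations. Its
\emph{penalty} is the convex function
\begin{equation}\label{eq:pen}
\ell(y)=\Big(\chi(y)-\frac{w\cdot(x-y)}h\Big)_+,\qquad
\chi(y)=\begin{cases}1&\text{if the excursion is truncated,}\\
|x-y|/R&\text{otherwise.}\end{cases}
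\end{equation}
Hypotheses (A1) to (A4) are in force in the next four lemmas. Each excursion
uses new copies of $Z$, so the lemmas can be applied conditionally on the past.

\begin{lemma}\label{lem:exc}
For all $x\in\R^d$ and $R\ge\eta$,
$\big(\E\,\ell(\xs)^2\big)^{1/2}\le\beta\,(1+|x-\xs|/R)$.
\end{lemma}

This bound is linear in $|x-\xs|$ even when the scale $R$ is much too small.
The procedure will therefore be able to recover from its mistakes, and no union
bound over the cuts will be needed.

For a nonempty compact convex set $K$, let $\Psi(K)=\diam(K)\vol(K)^{1/d}$.
Suppose that $K$ has nonempty interior and diameter $R\ge\eta$. A \emph{sweep}
of $K$ consists of $M=\lceil2d\log(2\lambda)/(b\theta)\rceil=O(d)$ excursions at
scale $R$. The $i$-th one has direction $w_i$ and penalty $\ell_i$. It starts
from the mean $x_i\in K$ of the probability density proportional to
\begin{equation}\label{eq:dens}
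\mathbf 1_K(y)\exp\Big(b\sum_{j<i}S_j(y)\Big),\qquad
S_j(y)=\min\Big(1,\frac{w_j\cdot(x_j-y)}h\Big).
\end{equation}
The result of the sweep is the convex function
$\Lambda=\frac1M\sum_{i=1}^M\ell_i$. This is a soft form of the centre of
gravity method~\cite{Levin,Newman}. Log-concave weights were used in a similar
way against corrupted answers in~\cite{PPS}.

\begin{lemma}\label{lem:sweep}
Whatever the outcomes of the excursions, every nonempty compact convex set
$K'\subset K$ on which $\Lambda\le\theta$ satisfies
$\Psi(K')\le\Psi(K)/\lambda$.
\end{lemma}

\begin{lemma}\label{lem:far}
If $D\ge\eta\sqrt d$, a procedure with $O(d\log(2D/(\eta\sqrt d)))$ excursions
returns a point which lies in $B(\xs,3\eta\sqrt d)$ with probability at least
$15/16$.
\end{lemma}

\begin{lemma}\label{lem:near}
Let $R\ge\eta$ and let a point of $B(\xs,R/2)$ be given. A procedure with
$O(R^2/\eta^2)$ excursions returns a point which lies in $B(\xs,R/4)$ with
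probability at least $1-\eta^2/(100R^2)$.
\end{lemma}

\begin{lemma}\label{lem:low}
Under the conditions of Theorem~\ref{thm:main}, and already for the subclass
described there,
\[
N(\varepsilon)\ge\frac{\sigma^2}{64\mu^2\varepsilon^2}\qquad\text{and}\qquad
N(\varepsilon)\ge\kappa^2\big(c\,H(d,D/\eta)-1\big),
\]
where $c>0$ is universal.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
If $D<\eta\sqrt d$, start from the origin and set $\Delta=D$. Otherwise start
from the point given by Lemma~\ref{lem:far} and set $\Delta=3\eta\sqrt d$. Let
$J$ be the least integer with $2^J\eta\ge2\Delta$, and apply
Lemma~\ref{lem:near} successively with $R=2^J\eta,2^{J-1}\eta,\dots,\eta$. These
applications use $O(\min(d,D^2/\eta^2))$ excursions, so the total number of
evaluations is $O(\kappa^2H(d,D/\eta))$. The last point lies in $B(\xs,\eta/4)$
except with probability at most $1/16+1/75<1/8$.

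Now replace $\eta$ by $\eta/3$ and repeat this construction independently
$O(\log(1/\delta))$ times. By Hoeffding's inequality, more than half of the
outputs lie in $B(\xs,\eta/12)$ with probability at least $1-\delta$.
Proposition~\ref{prop:maj} then provides $\hat x$.

If $|\hat x-\xs|\le\eta/4$, then
$B(\xs,\eta/4)\subset B(\hat x,\eta/2)\subset B(\xs,\eta)$. All the assertions on
$\tilde U$ follow at once, except the first inequality. To prove it, write
$p=\Pi x$. We have $(x-p)\cdot(p-y)\ge0$ for every $y\in B(\xs,\eta/4)$, hence
$(x-p)\cdot(p-\xs)\ge\frac\eta4|x-p|$. Therefore
\[
\tilde u(x)\cdot(x-\xs)\ge\mu|p-\xs|^2-\sigma|x-p|
+\frac{4\sigma}\eta\Big(|x-p|^2+\frac\eta4|x-p|\Big)\ge\frac\mu2|x-\xs|^2,
\]
because $\sigma\ge\mu\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first bound of Lemma~\ref{lem:low} gives $N(\varepsilon)\ge\kappa^2/4$. The
second then gives $5N(\varepsilon)\ge c\,\kappa^2H(d,D/\eta)$, and the lower
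bound follows.

For the upper bound, apply Theorem~\ref{thm:loc} with $\delta=1/8$, and then run
\begin{equation}\label{eq:proj}
X_0=\hat x,\qquad X_{n+1}=\Pi\Big(X_n-\frac{U(X_n,Z_{n+1})}{\mu(n+2)}\Big).
\end{equation}
Condition on a value of $\hat x$ in $B(\xs,\eta/4)$ and let
$e_n=\E|X_n-\xs|^2$. By (A2) and (A3),
\[
e_{n+1}\le\frac n{n+2}\,e_n+\frac{\sigma^2}{\mu^2(n+2)^2}.
\]
Since $e_0\le\eta^2\le\sigma^2/\mu^2$, induction gives
\begin{equation}\label{eq:mse}
e_n\le\frac{\sigma^2}{\mu^2(n+1)} .
\end{equation}
For $n=\lceil8\sigma^2/(\mu\varepsilon)^2\rceil$, Markov's inequality bounds the
conditional probability of $|X_n-\xs|>\varepsilon$ by $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $j=\lceil\log_2n\rceil$, $k=(2j+1)^3$ and $n_1=\lfloor n/(4k^2)\rfloor$. We
compute $k$ candidates with at most $3n_1$ evaluations each, and we compare each
pair with $n_1$ evaluations. The total is at most $n$.

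{\bf Step 1: the candidates.} Fix
$(\sigma',\mu',\eta')\in\{2^{-j},2^{-j+1},\dots,2^j\}^3$. Let $D'$ be the
largest number $2^i\eta'$, $i\ge0$, for which the cost bound of
Theorem~\ref{thm:loc}, with these parameters and $\delta=1/20$, is at most
$n_1$. If there is none, or if $\sigma'<\mu'\eta'$, the candidate is $0$.
Otherwise run that procedure, whose cost bound holds for any $U$. Then run $n_1$
steps of \eqref{eq:proj} with the same parameters, and call the result $X$. Put
\[
r=10^3\,\frac{\sigma'}{\mu'}\sqrt{\frac k{n_1}},\qquad K=B(X,3r),\qquad
\gamma=\frac{3r}{\sigma'\sqrt{n_1}} .
\]
Set $y_1=X$, and let $y_{t+1}$ be the projection of $y_t-\gamma G_t$ on $K$,
where $G_t$ is a new evaluation at $y_t$. The candidate is
$a=n_1^{-1}\sum_{t\le n_1}y_t$.

{\bf Step 2: one candidate is good.} Some triple satisfies
$\sigma\le\sigma'\le2\sigma$, $\mu/2\le\mu'\le\mu$ and
$\eta/2\le\eta'\le\eta$. The hypotheses hold for this triple. If $C_3$ is large
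enough, then $D'\ge D$ and $5r\le\varepsilon\le\eta'$. We fix this triple and
drop the primes. By \eqref{eq:mse}, $|X-\xs|\le r$ except with probability at
most $1/20+10^{-6}$. We condition on such a value of $X$, so that
$B(\xs,2r)\subset K\subset B(\xs,\eta)$.

We now use the usual estimate for averaged iterates (see~\cite{NJLS}). Let
$\zeta_t=G_t-u(y_t)$. For $y\in K$, the monotonicity of $u$ gives
$n_1\,u(y)\cdot(a-y)\le\sum_tu(y_t)\cdot(y_t-y)$. Expanding $|y_{t+1}-y|^2$ and
summing over $t$, we deduce that $u(y)\cdot(a-y)\le\Gamma$ for all $y\in K$,
where
\[
n_1\Gamma=\frac{9r^2}{2\gamma}+\frac\gamma2\sum_t|G_t|^2
-\sum_t\zeta_t\cdot(y_t-X)+3r\Big|\sum_t\zeta_t\Big| .
\]
The choice $y=a$ shows that $\Gamma\ge0$. Moreover
$\E\Gamma\le6r\sigma/\sqrt{n_1}\le6\cdot10^{-3}\mu r^2$. Hence
$\Gamma\le\mu r^2/4$ except with probability at most $0.024$, and we assume that
this holds. The choice $y=(a+\xs)/2$ and (A3) give $|a-\xs|\le r$. For a unit
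vector $v$, the choice $y=a+rv$ gives $u(a+rv)\cdot v\ge-\mu r/4$. By (A5),
\begin{equation}\label{eq:good}
u(a+2rv)\cdot v\ge\tfrac34\mu r\qquad\text{for every unit vector }v .
\end{equation}

{\bf Step 3: selection.} We use pairwise tests in the manner of Le Cam and
Birg\'e~\cite{Birge}. For two candidates $a',a''$, let $\bar G$ be the average of
$n_1$ new evaluations at their midpoint. Say that $a'$ \emph{beats} $a''$ if
$\bar G\cdot(a''-a')>0$. Two candidates cannot beat each other. The score of a
candidate is its largest distance to a candidate which beats it, or $0$ if there
is none. We return a candidate of least score.

Suppose that $|a'-a|\ge4r$ and let $v=(a'-a)/|a'-a|$. By (A1),
\[
U\big(\tfrac{a+a'}2,z\big)\cdot v\ge U(a+2rv,z)\cdot v .
\]
By \eqref{eq:good}, (A2) and Chebyshev's inequality, $a$ fails to beat $a'$ with
probability at most $2\sigma^2/(\mu^2r^2n_1)=2\cdot10^{-6}/k$. If $a$ beats all
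such $a'$, its score is less than $4r$ while theirs are at least $4r$. The output
is then within $5r\le\varepsilon$ of $\xs$. The failure probabilities add up to
less than $1/4$.
\end{proof}

\subsection{Proofs of the lemmas}\label{sec:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:exc}}

{\bf Step 1: a pointwise inequality.} Let $\pi$ be the projection on
$B(\xs,\rho)$. For $y\in\R^d$, put $s=|y-\xs|$ and
$\xi(y,z)=U(\pi(y),z)\cdot(y-\xs)$. By (A2) and (A3),
\begin{equation}\label{eq:xi}
|\xi(y,z)|\le sL(z),\qquad
\E\,\xi(y,Z)\ge\mu s\min(s,\rho)\ge\mu\rho\,(s-\rho/4)_+ .
\end{equation}
Write $G=U(y,z)$. Either $\pi(y)=y$, or $y-\pi(y)$ is a positive multiple of
$y-\xs$. In both cases (A1) gives $G\cdot(y-\xs)\ge\xi(y,z)$. If $G\ne0$, we also
apply (A1) with $y'=\xs+\rho G/|G|$, which gives
\[
G\cdot(y-\xs)-\rho|G|=G\cdot(y-y')\ge U(y',z)\cdot(y-y')\ge-(s+\rho)L(z).
\]
Since $\xi(y,z)\le sL(z)$, these two bounds imply
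\begin{equation}\label{eq:point}
G\cdot(y-\xs)\ge\xi(y,z)+\big(\rho|G|-(2s+\rho)L(z)\big)_+ .
\end{equation}

{\bf Step 2: summation along the excursion.} Let $r=|x-\xs|$ and
\[
G_t=U(Y_{t-1},Z_t),\qquad\xi_t=\xi(Y_{t-1},Z_t),\qquad
a_t=2\gamma(r+\rho)L(Z_t).
\]
For $t\le\tau$, the distance $|Y_{t-1}-\xs|$ differs from $r$ by at most
$\rho/4$. Let $\E_{t-1}$ denote the expectation given $Z_1,\dots,Z_{t-1}$, and
put
\[
\mathcal E=\gamma\Big|\sum_{t\le\tau}(\xi_t-\E_{t-1}\xi_t)\Big|
+\Big(\sum_{t\le\tau}a_t^2\Big)^{1/2}.
\]
Since $\tau\le m$ is a stopping time, \eqref{eq:xi} and the orthogonality of
martingale increments give
$(\E\,\mathcal E^2)^{1/2}\le3\gamma\sigma\sqrt m\,(r+\rho)$. As
$\sqrt m\ge6\sigma/(\beta\mu\rho)$, we obtain
\begin{equation}\label{eq:err}
\frac{(\E\,\mathcal E^2)^{1/2}}{\rho h}\le\frac\beta2\,\frac{r+\rho}R .
\end{equation}
The triangle inequality in $\R^\tau$, and the fact that the Euclidean norm is at
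most the sum of the absolute values, yield
\[
\rho Q_\tau\le\Big(\sum_{t\le\tau}a_t^2\Big)^{1/2}
+\sum_{t\le\tau}(\rho\gamma|G_t|-a_t)_+ .
\]
We sum \eqref{eq:point} over $t\le\tau$ and use \eqref{eq:xi} to get
\begin{equation}\label{eq:sum1}
\gamma\sum_{t\le\tau}G_t\cdot(Y_{t-1}-\xs)\ge
\gamma\tau\mu\rho\,(r-\rho/2)_++\rho Q_\tau-\mathcal E .
\end{equation}
Next, we expand $|v_t|^2=|v_{t-1}+\gamma G_t|^2$ for $t<\tau$. Since
$|v_{\tau-1}|$ and $Q_{\tau-1}$ are at most $\rho/4$,
\begin{equation}\label{eq:sum2}
\gamma\sum_{t\le\tau}G_t\cdot v_{t-1}
=\tfrac12|v_{\tau-1}|^2-\tfrac12Q_{\tau-1}^2+\gamma G_\tau\cdot v_{\tau-1}
\ge\tfrac12|v_{\tau-1}|^2-\tfrac38\rho Q_\tau .
\end{equation}
We have $x-\xs=(Y_{t-1}-\xs)+v_{t-1}$. Adding \eqref{eq:sum1} and
\eqref{eq:sum2} therefore gives
\begin{equation}\label{eq:key}
v_\tau\cdot(x-\xs)\ge\gamma\tau\mu\rho\,(r-\rho/2)_+
+\tfrac58\rho Q_\tau+\tfrac12|v_{\tau-1}|^2-\mathcal E .
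\end{equation}

{\bf Step 3: the two outcomes.} If the excursion is not truncated, then $\tau=m$
and $w=v_m/\rho$. By \eqref{eq:key} and the choice of $\gamma$,
\[
\frac{w\cdot(x-\xs)}h\ge\frac{r-\rho/2}R-\frac{\mathcal E}{\rho h}.
\]
If the excursion is truncated, we claim that
\[
\tfrac58\rho Q_\tau+\tfrac12|v_{\tau-1}|^2\ge h\max(\rho,|v_\tau|).
\]
When $Q_\tau\ge\rho/8$, we have $|v_\tau|\le\rho/4+Q_\tau$. Thus
$\max(\rho,|v_\tau|)\le8Q_\tau$ and the first term suffices. When
$Q_\tau<\rho/8$, the truncation means that $|v_\tau|>\rho/4$. Then
$|v_{\tau-1}|>\rho/8$ and $|v_\tau|\le\rho$, so the second term suffices. The
claim and \eqref{eq:key} give $w\cdot(x-\xs)/h\ge1-\mathcal E/(\rho h)$.

In both cases, $\ell(\xs)\le\rho/(2R)+\mathcal E/(\rho h)$. The lemma follows
from \eqref{eq:err} and $\rho/R\le\beta\le1$. \qed

\subsubsection{Proof of Lemma~\ref{lem:sweep}}

The functions $S_j$ are concave, so the density \eqref{eq:dens} is log-concave.
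Under this density and for any fixed value of $w_i$, the variable
$w_i\cdot(x_i-y)/h$ is centred. It is zero or, by Pr\'ekopa's theorem on
marginals, has a log-concave density. By Proposition~\ref{prop:lc}, the factor
$e^{bS_i}$ multiplies the total mass of \eqref{eq:dens} by at most
$1+4900b^2\le e^{b\theta/2}$. With $S=\frac1M\sum_iS_i$, this gives
\begin{equation}\label{eq:mass}
\int_Ke^{bMS(y)}\,dy\le e^{bM\theta/2}\vol(K).
\end{equation}

For $y\in K$ we have $|x_i-y|/R\le1$. By \eqref{eq:pen}, it follows that
$\ell_i(y)\ge|x_i-y|/R-S_i(y)$; when $S_i(y)=1$, the right side is nonpositive.
Let $\bar x=\frac1M\sum_ix_i$. Averaging over $i$, we obtain
\[
S(y)\ge\frac{|y-\bar x|}R-\theta\qquad\text{for all }y\in K' .
\]
If $\diam(K')\le R/\lambda$, the lemma holds. Otherwise some $y_0\in K'$
satisfies $|y_0-\bar x|\ge R/(2\lambda)$. By concavity,
$S\ge1/(4\lambda)-\theta=\theta$ on the set $(y_0+K')/2\subset K$. From
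\eqref{eq:mass} we deduce that
\[
\vol(K')\le2^de^{-bM\theta/2}\vol(K)\le\lambda^{-d}\vol(K),
\]
and the lemma holds in this case too. \qed

\subsubsection{Proof of Lemma~\ref{lem:far}}

Let $s=h\theta/8$, and let $T$ be the least integer such that
$9^T\ge(5120D/(s\sqrt d))^2$. Then $T=O(\log(2D/(\eta\sqrt d)))$. We start from
$V_0(y)=|y|/(256D)$ and perform the following rounds, for $k=0,\dots,T-1$.
\begin{itemize}
\item Let $K_k=\{V_k\le1\}$. Denote its diameter by $R_k$ and its centre of
gravity by $z_k$.
\item If $R_k\ge\eta\sqrt d$, let $\Lambda_k$ be the result of a sweep of $K_k$.
Otherwise set $\Lambda_k=0$ and call the round \emph{idle}.
\item Let $W_k=V_k+\Lambda_k/\theta$. Set $V_{k+1}=W_k/2$ if $\min W_k\le1/2$,
and $V_{k+1}=V_k/2$ otherwise.
\end{itemize}
At the end, we apply the rule of Proposition~\ref{prop:maj} to
$z_0,\dots,z_{T-1}$ with radius $\eta\sqrt d$. At most $TM$ excursions are used.

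By induction, each $V_k$ is finite, convex, nonnegative and coercive, and
$\min V_k\le1/2$. Hence each $K_k$, including $K_T=\{V_T\le1\}$, is compact and
convex with nonempty interior. Call round $k$ \emph{productive} if it is not
idle and $\min W_k\le1/2$. Call it \emph{bad} if $W_k(\xs)>1/2$. A round which is
neither productive nor bad is idle and satisfies $\xs\in K_k$, so that
$|z_k-\xs|\le\eta\sqrt d$. It is thus enough to show that at most $T/4$ rounds
are productive and that, with probability at least $15/16$, fewer than $T/4$ are
bad.

{\bf Step 1: the sets cannot become too small.} Let $\zeta$ be a standard
Gaussian vector. Since $|w|\le1$, every penalty at a scale $R\ge\eta\sqrt d$
satisfies
\[
\E_\zeta\,\ell(y+s\zeta)\le\ell(y)+\frac{s\sqrt d}R+\frac sh
\le\ell(y)+\frac\theta4 .
\]
It follows by induction that $\E_\zeta V_k(y+s\zeta)\le V_k(y)+1/4$ for all $y$
and $k$; the case $k=0$ uses $D\ge\eta\sqrt d$. If $y$ minimizes $V_k$, Markov's
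inequality shows that $y+s\zeta\in K_k$ with probability at least $1/4$. Hence
$\vol(K_k)\ge(2\pi s^2)^{d/2}/4\ge(s/2)^d$. The unit ball has volume at most
$(2\pi e/d)^{d/2}$, so $\vol(K_k)^{1/d}\le5R_k/\sqrt d$. Consequently
\begin{equation}\label{eq:psi}
\Psi(K_T)\ge\frac{s^2\sqrt d}{20},\qquad
\Psi(K_0)\le\frac{5(512D)^2}{\sqrt d},\qquad
\frac{\Psi(K_0)}{\Psi(K_T)}\le9^T .
\end{equation}

{\bf Step 2: productive rounds.} If $f$ is convex and $f(z)\le1/2$, then
$\{f\le2\}\subset z+3(\{f\le1\}-z)$. We apply this to $f=2V_{k+1}$, for which
$\{f\le1\}\subset K_k$. It gives $\Psi(K_{k+1})\le9\Psi(K_k)$ in every round. In
a productive round, we also have $\Lambda_k\le\theta$ on $\{f\le1\}$, and
Lemma~\ref{lem:sweep} gives $\Psi(K_{k+1})\le9\Psi(K_k)/\lambda$. If $p$ rounds
are productive, \eqref{eq:psi} yields $\lambda^p\le9^{2T}$. This means
$p\le T/4$.

{\bf Step 3: bad rounds.} For $x\in K_k$ and $y\in\R^d$, we have
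\[
|x-y|\le R_k(1+2V_k(y)).
\]
This is clear if $y\in K_k$. Otherwise, let $z$ minimize $V_k$. By convexity,
the point $z+(y-z)/(2V_k(y))$ lies in $K_k$, so $|y-z|\le2R_kV_k(y)$, and the
inequality follows.

Let $\nu=\beta/\theta=2^{-10}$. All the excursions of round $k$ start in $K_k$,
so Lemma~\ref{lem:exc} gives
\[
\E\,W_k(\xs)\le\E\,V_k(\xs)+\nu\big(2+2\,\E\,V_k(\xs)\big).
\]
We have $V_0(\xs)\le4\nu$ by (A4), and $V_{k+1}\le W_k/2$. By induction,
$\E\,V_k(\xs)\le4\nu$ and $\E\,W_k(\xs)\le8\nu$ for all $k<T$. Each round is
therefore bad with probability at most $16\nu=2^{-6}$. By Markov's inequality,
the probability that $T/4$ rounds or more are bad is at most $1/16$. \qed

\subsubsection{Proof of Lemma~\ref{lem:near}}

We follow the scheme of Shor's method, with the direction of an excursion in
place of the normalized subgradient. Let $x_0$ be the given point and
$n=\lceil64R^2/h^2\rceil$. For $k<n$, set $x_{k+1}=x_k-\frac h8w_k$, where $w_k$
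is the direction of an excursion from $x_k$ at scale $R$. The output is $x_n$.

Let $r_k=|x_k-\xs|$, and let $l_k$ be the value at $\xs$ of the penalty of this
excursion. By \eqref{eq:pen}, $w_k\cdot(x_k-\xs)\ge h(\min(1,r_k/R)-l_k)$. Let
$\E_k$ be the expectation given the previous excursions, and define the
martingale increments
\[
\Delta_k=\frac{h^2}4(l_k-\E_kl_k)\,\mathbf 1_{\{r_k\le R\}} .
\]
By Lemma~\ref{lem:exc}, $\E\Delta_k^2\le h^4\beta^2/4$, and $\E_kl_k\le2\beta$
when $r_k\le R$. Hence, if $R/8\le r_k\le R$,
\[
r_{k+1}^2\le r_k^2-\frac{h^2}4\Big(\frac18-l_k\Big)+\frac{h^2}{64}
\le r_k^2-\frac{h^2}{128}+\Delta_k .
\]
By the maximal inequality for martingales, all the partial sums of the
$\Delta_k$ are at most $R^2/64$ in absolute value, except with probability at
most $1024\,nh^4\beta^2/R^4\le\eta^2/(100R^2)$. We work on this event. If
$r_i\in[R/8,R]$ for $j\le i<k$, then
\begin{equation}\label{eq:stretch}
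r_k^2\le r_j^2+\frac{R^2}{32}-(k-j)\frac{h^2}{128}.
\end{equation}
Suppose that $r_k\ge R/8$ for all $k\le n$. Then \eqref{eq:stretch} with $j=0$
shows by induction that $r_k\le R$ for all $k$, and finally that $r_n^2<0$, which
is absurd. So there is a last index $j\le n$ with $r_j<R/8$. If $j=n$, we are
done. Otherwise $r_{j+1}\le R/8+h/8\le R/7$. Starting \eqref{eq:stretch} from
$j+1$, we obtain by induction $r_k^2\le R^2/49+R^2/32\le R^2/16$ for
$j<k\le n$. \qed

\subsubsection{Proof of Lemma~\ref{lem:low}}

Consider a procedure with $n$ evaluations which succeeds with probability at
least $3/4$ on every problem of the subclass.

{\bf Step 1: the first bound.} Let $Z$ be a standard normal variable, let $e_1$
be a unit vector, and take
\[
U(x,z)=\mu(x-\xs)+\frac\sigma2ze_1,\qquad\xs=\pm2\varepsilon e_1 .
\]
Both problems are in the subclass, since $\mu\eta\le\sigma/2$. The
Kullback--Leibler divergence between the two laws of the observations is at most
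$32n\mu^2\varepsilon^2/\sigma^2$. Their total variation distance is at least
$1/2$, so Pinsker's inequality shows that the divergence is at least $1/2$.

{\bf Step 2: a family of convex functions.} For the second bound, we hide a
string of signs which can only be read in order, as in the noiseless lower
bounds of~\cite{NY,BGP}. We then make the informative evaluations rare. By
scaling we may take $\eta=1$. We may also assume $D\ge4$, since otherwise
$H(d,D)\le16$ and the bound is trivial for $c\le1/16$. Let
\[
k=\min(d,\lfloor D^2/16\rfloor),\qquad
J=\lfloor\log_4(D/\sqrt k)\rfloor\ge1,\qquad p=kJ .
\]
If $D^2\le16d$, then $p\ge D^2/32$. Otherwise
$p\ge\frac d2\log_4(D/\sqrt d)$. In both cases $p$ is at least a universal
positive multiple of $H(d,D)$.

Given signs $\omega_{ij}=\pm1$ for $1\le i\le k$ and $1\le j\le J$, put
\[
c_{ij}=3\sum_{l\le j}\omega_{il}4^{J-l},\qquad
\xs=(c_{1J},\dots,c_{kJ},0,\dots,0),\qquad
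\varphi_{ij}(x)=4^{j-J}|x^{(i)}-c_{ij}|-1,
\]
where $x^{(i)}$ is the $i$-th coordinate of $x$. Then
$|\xs|\le\sqrt k\,4^J\le D$. Since $|c_{iJ}-c_{ij}|\le4^{J-j}-1$, each
$\varphi_{ij}$ is nonpositive on $B(\xs,1)$.

We number the pairs $(i,j)$ from $1$ to $p$ in lexicographic order, and write
$\omega_l$ and $\varphi_l$ accordingly. The function $\varphi_l$ depends only on
$\omega_1,\dots,\omega_l$. The two values of $\omega_{ij}$ give centres $c_{ij}$
at distance $6\cdot4^{J-j}$ from each other. Therefore
\begin{equation}\label{eq:half}
\text{given $x$ and $\omega_1,\dots,\omega_{l-1}$, at most one value of
$\omega_l$ gives $\varphi_l(x)\le1$.}
\end{equation}
Let $\varphi_0(x)=|x|-D-1$. Let $\varphi_{p+1}(x)$ be equal to $|x-\xs|^2/2$ on
$B(\xs,1)$ and to $|x-\xs|-1/2$ elsewhere. The function
\[
\Phi=\max_{0\le l\le p+1}(2D+2)^{p+1-l}\varphi_l
\]
is convex. Among the terms attaining the maximum at $x$, take the one with the
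largest index, and let $g(x)$ be its subgradient of least norm at $x$. Then
$g(x)$ is a subgradient of $\Phi$, and $g(y)=y-\xs$ on $B(\xs,1)$. Let $Z$ be a
Bernoulli variable with parameter $\kappa^{-2}$, and set
\[
U(x,z)=\mu\kappa^2z\,g(x).
\]
This problem is in the subclass, with $L(z)=\mu\kappa^2z$.

{\bf Step 3: what an evaluation reveals.} Let $l(x)$ be the first index
$l\in\{0,\dots,p\}$ with $\varphi_l(x)>1$, and let $l(x)=p$ if there is none. For
all $l'\ge1$ we have $\varphi_{l'}(x)\le|x|+D=\varphi_0(x)+2D+1$. Hence, if
$\varphi_{l(x)}(x)>1$, then $\varphi_{l'}(x)<(2D+2)\varphi_{l(x)}(x)$ for all
$l'>l(x)$, and these later terms do not attain the maximum. In all cases, $g(x)$
is determined by $x$, $l(x)$ and $\omega_1,\dots,\omega_{l(x)}$.

Draw the signs independently and uniformly. We give the procedure more
information by disclosing $Z_t$ and, when $Z_t=1$, the index $l(x_t)$ and the
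signs $\omega_1,\dots,\omega_{l(x_t)}$. The event $\{l(x)=l\}$ depends only on
the first $l$ signs. Given the past, the undisclosed signs therefore remain
independent and uniform. By \eqref{eq:half}, an evaluation with $Z_t=1$ discloses
more than $j$ new signs with probability at most $2^{-j}$. It thus discloses at
most $2$ new signs on average.

Treat the output $\hat X$ as one more evaluation, with $Z=1$. If
$|\hat X-\xs|\le\varepsilon$, then $l(\hat X)=p$ and all the signs are disclosed.
Hence $\frac34p\le2n\kappa^{-2}+2$, that is $n\ge\kappa^2(\frac38p-1)$. \qed

\subsection{Proof of Proposition~\ref{prop:mean}}

Let $\mathcal X$ be a maximal $5\eta$-separated subset of $B(0,D)$. It has at
least $(D/(5\eta))^d$ points, and the balls $B(a,2\eta)$, $a\in\mathcal X$, are
disjoint. Let $\psi$ be a continuous function equal to $0$ on $[0,\eta]$ and to
$1$ on $[2\eta,\infty)$, and let $Z$ be a standard Gaussian vector. For $A>0$ and
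$a\in\mathcal X$, the field
\[
U_a(x,z)=\mu(x-a)+A\,\psi(|x-a|)\,z
\]
satisfies the modified hypotheses with $\xs=a$. Let $E_a$ be the event that one
of the $n$ evaluation points, or the output, lies in $B(a,2\eta)$. Under the
reference field $\mu x+Az$, the probabilities of the events $E_a$ add up to at
most $n+1$. Outside $B(a,2\eta)$, evaluations of $U_a$ and of the reference field
are at total variation distance at most $\mu D/A$. We couple the two runs until
the first visit to this ball. For a successful procedure, this gives
\[
\frac34\le\frac{n+1}{\#\mathcal X}+\frac{n\mu D}A .
\]
It remains to let $A$ tend to infinity. \qed

\section{Conclusion}

For monotone problems, bounds in a neighbourhood of the solution suffice for a
finite-time guarantee. The optimal cost is the usual term
$\sigma^2/(\mu\varepsilon)^2$ plus a localization cost $\kappa^2H(d,D/\eta)$, and
it does not depend on how fast $U$ grows.

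Several points are left open. Our universal constants are very large, and we
have not studied the arithmetic cost of the sweeps, which are used when
$D\ge\eta\sqrt d$. We do not know whether the dependence on $\delta$ in
Theorem~\ref{thm:loc} is optimal, nor how much of the logarithmic factor in
Theorem~\ref{thm:free} is necessary.

\appendix
\section{Two elementary results}

\begin{prop}\label{prop:lc}
Let $\xi$ be a centred real random variable which is zero or has a log-concave
density. For $0<b\le1$, $\E\,e^{b\min(\xi,1)}\le1+4900b^2$.
\end{prop}

\begin{proof}
Let $s^2$ be the variance of $\xi$. We use the inequality $e^t\le1+t+t^2$, valid
for $t\le1$. Since $\E\min(\xi,1)\le0$ and $|\min(\xi,1)|\le|\xi|$, it gives the
bound $1+b^2s^2$. This settles the case $s\le70$.

Suppose that $s>70$. A centred log-concave variable satisfies
$\P(\xi\le0)\ge1/e$, and its density is at most $1/s$; see
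\cite[Lemmas 5.4 and 5.5]{LV}, the first fact being a form of Gr\"unbaum's
inequality. Hence $\P(\xi\le-8)\ge1/e-8/70>1/4$, and
\[
\E\,e^{b\min(\xi,1)}\le\tfrac14e^{-8b}+\tfrac34e^b\le1-\tfrac54b+17b^2 .
\qedhere
\]
\end{proof}

The following majority rule is classical~\cite{NY}.

\begin{prop}\label{prop:maj}
Given $T$ points and a radius $r$, select the first point which has more than
$T/2$ of the points within distance $2r$, or the first point of the list if there
is none. If more than $T/2$ of the points lie in $B(\xs,r)$, the selected point
lies in $B(\xs,3r)$.
\end{prop}

\begin{proof}
Every point of the list which lies in $B(\xs,r)$ qualifies. Two majorities
intersect, so the selected point is within $2r$ of a point of $B(\xs,r)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Arouna} B.~Arouna. Robbins--Monro algorithms and variance reduction in
finance. \emph{J. Comput. Finance} 7(2), 2003/04.

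\bibitem{AD} H.~Asi and J.~C.~Duchi. Stochastic (approximate) proximal point
methods: convergence, optimality, and adaptivity. \emph{SIAM J. Optim.} 29, 2019.

\bibitem{Birge} L.~Birg\'e. Model selection via testing: an alternative to
(penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.} 42, 2006.

\bibitem{BGP} G.~Braun, C.~Guzm\'an and S.~Pokutta. Lower bounds on the oracle
complexity of nonsmooth convex optimization via information theory. \emph{IEEE
Trans. Inform. Theory} 63, 2017.

\bibitem{CZ} H.-F.~Chen and Y.-M.~Zhu. Stochastic approximation procedures with
randomly varying truncations. \emph{Scientia Sinica Ser. A} 29, 1986.

\bibitem{FGV} V.~Feldman, C.~Guzm\'an and S.~Vempala. Statistical query
algorithms for mean vector estimation and stochastic convex optimization.
arXiv:1512.09170.

\bibitem{FHW} P.~I.~Frazier, S.~G.~Henderson and R.~Waeber. Probabilistic
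bisection converges almost as quickly as stochastic approximation. \emph{Math.
Oper. Res.} 44, 2019.

\bibitem{Grimmer} B.~Grimmer. Convergence rates for deterministic and stochastic
subgradient methods without Lipschitz continuity. \emph{SIAM J. Optim.} 29, 2019.

\bibitem{Kovalev} D.~Kovalev. Stochastic non-smooth convex optimization with
unbounded gradients. arXiv:2605.15522, 2026.

\bibitem{Lelong} J.~Lelong. Asymptotic normality of randomly truncated stochastic
algorithms. arXiv:1003.4920, 2010.

\bibitem{Levin} A.~Yu.~Levin. On an algorithm for the minimization of convex
functions. \emph{Soviet Math. Dokl.} 6, 1965.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and
sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.

\bibitem{MJ} V.~V.~Mai and M.~Johansson. Stability and convergence of stochastic
gradient clipping: beyond Lipschitz continuity and smoothness. arXiv:2102.06489,
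2021.

\bibitem{MOSZ} A.~Marsden, L.~O'Carroll, A.~Sidford and C.~Zhang. Isotropic noise
in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro. Robust
stochastic approximation approach to stochastic programming. \emph{SIAM J.
Optim.} 19, 2009.

\bibitem{NY} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Newman} D.~J.~Newman. Location of the maximum on unimodal surfaces.
\emph{J. ACM} 12, 1965.

\bibitem{PPS} R.~Paes Leme, C.~Podimata and J.~Schneider. Corruption-robust
contextual search through density updates. \emph{Conference on Learning Theory},
2022.

\bibitem{RM} H.~Robbins and S.~Monro. A stochastic approximation method.
\emph{Ann. Math. Statist.} 22, 1951.

\bibitem{Shor} N.~Z.~Shor. \emph{Minimization Methods for Non-Differentiable
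Functions}. Springer, 1985.

\bibitem{XLY} Y.~Xu, Q.~Lin and T.~Yang. Accelerate stochastic subgradient method
by leveraging local growth condition. arXiv:1607.01027.

\bibitem{Everest} \emph{Descending Everest, Part IV: Oracle complexity of convex
stochastic optimization under $(L_0,L_1)$-smoothness}. Preprint,
arXiv:2612.10111, 2026.

\bibitem{AllDim} \emph{Optimal oracle complexity across all dimensions with
quadratic work per iteration}. Preprint, arXiv:2612.37288, 2026.

\end{thebibliography}

\end{document}
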